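\documentclass[leqno,11pt]{siamltex}
\usepackage{amsmath,amssymb}
\newcommand{\td}{\,{\rm d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newtheorem{assum}{Assumption}[section]

\title{Deep Ritz method for the spectral fractional Laplacian on general domains: sharp dimension-free error orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze the deep Ritz method for the spectral fractional Laplacian, based on the Caffarelli--Silvestre extension, under hypotheses on the data alone. The domain is a superlevel set of a Lipschitz function $\rho$, and the source $f$ is Lipschitz. Networks containing $M$ copies of $\rho$ and $f$ reach the energy error $O(M^{-1/8})$ on every Lipschitz domain, with a constant polynomial in the dimension, and on almost every superlevel set of an arbitrary $\rho$. In mean square over the levels, the constant depends on neither the dimension nor the geometry, and the order is optimal among all methods that evaluate the data $M$ times per point. For the original equation, the optimal order in $\HH^q$, $0\le q\le s$, is $M^{-1/(4+4q)}$. The extension is therefore strictly harder than the problem it replaces. We also estimate the error caused by Monte Carlo and sinc quadrature of the loss.
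\end{abstract}

\begin{keywords}
Ritz method; Fractional Laplacian; Curse of dimensionality; Lipschitz domain; Level set; Lower bound
\end{keywords}
\begin{AMS}
65N15; 65C05; 68T07; 35R11; 65Y20
\end{AMS}

\section{Introduction}
The spectral fractional Laplacian is a standard model of anomalous diffusion in a bounded region. In this paper, we determine how accurately neural networks can solve its Dirichlet problem in high dimensions when nothing is assumed about the solution and almost nothing about the domain.

Let $\Omega\subset\R^d$ be bounded and open, and let $0<s<1$. The problem is
\begin{equation}\label{frac}
(-\Delta)^sU=f\ \text{ in }\Omega,\qquad U=0\ \text{ on }\partial\Omega,
\end{equation}
where the power is that of the Dirichlet Laplacian. Put $\alpha=1-2s$ and $d_s=2^{1-2s}\Gamma(1-s)/\Gamma(s)$. By the Caffarelli--Silvestre extension \cite{CS,ST,NOS}, $U=u(\cdot,0)$, where $u$ vanishes on $\partial\Omega\times(0,\infty)$ and
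\begin{equation}\label{ext}
\nabla\cdot(y^\alpha\nabla u)=0\ \text{ in }\Omega\times(0,\infty),\qquad -\lim_{y\to0}y^\alpha u_y=d_sf\ \text{ in }\Omega .
\end{equation}

Gu and Ng \cite{GN} applied the deep Ritz method \cite{EY} to \eqref{ext} on Lipschitz domains, with computations up to $d=10$. They proved the Monte Carlo error order, assuming that $u$ is the product of a Barron function, a boundary factor and an exponential in $y$. Two questions remain. The first is what holds when only $\Omega$ and $f$ are subject to assumptions. This is a real issue: Barron functions are Lipschitz, so for $s<1/2$ their hypothesis and \eqref{ext} force $f=0$. The second, posed in \cite{GN}, is the effect of discretizing the loss by the Monte Carlo method in $x$ and sinc quadrature in $y$.

Dirichlet conditions are an obstacle even for $s=1$. Barron regularity holds for the Neumann problem on the cube \cite{LLW}, but fails for Dirichlet problems \cite{EW}; substitutes are known on half-spaces and planar rectangles \cite{Woj}. Deep networks that emulate the walk on spheres avoid the curse of dimensionality in $L^2$ on convex domains \cite{GH}, and uniformly under an exterior ball condition \cite{Bez}. See \cite{KK} for drift and killing, \cite{Val} for the integral fractional Laplacian, and \cite{CPZ} for the boundary estimates behind this approach. These walk-on-spheres results do not control the gradient of the error, which the Ritz method requires. Their barrier arguments also deteriorate on Lipschitz domains, because a cone of fixed aperture occupies an exponentially small part of the sphere.

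We write $\Omega=\{\rho>0\}$ and replace boundary regularity by monotonicity. The extended problems on the sets $\{\rho>a\}$ are nested Galerkin problems, so the distance between their solutions is controlled by one monotone function of the level $a$. We approximate the solution by networks that take minima of translates of $\rho$ along a Brownian path observed at Poisson times. Their mean solves a penalized problem exactly, so there is no time-stepping error and the dimension does not enter. Let $M$ count the copies of $\rho$ and $f$ in the network, and measure errors relative to $|\Omega|^{1/2}$. The main results are as follows.
\begin{itemize}
\item The energy error is $O(M^{-1/8})$ on every Lipschitz domain, with a constant $O(d^{3/4})$ for fixed Lipschitz character, and at almost every level of an arbitrary Lipschitz $\rho$ (Theorems \ref{stab} and \ref{upper}).
\item In mean square over the level, uniformly over all dimensions and geometries, the best possible errors have the exact orders
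\[
M^{-1/4}\ \text{ for $U$ in }L^2,\qquad M^{-1/(4+4s)}\ \text{ for $U$ in }\HH^s,\qquad M^{-1/8}\ \text{ for $u$ in energy}
\]
(Theorems \ref{upper} and \ref{lower}). The trace of a Ritz minimizer is limited to $M^{-1/8}$ even in $L^2$ (Corollary \ref{ritz}).
\item The fully discrete method keeps the order $M^{-1/8}$ with polynomially many Monte Carlo points and $O(\log^2M)$ sinc nodes (Theorem \ref{discrete}).
\end{itemize}

The tools are classical and are credited where they are used. Averaging over the level is in the spirit of smoothed analysis \cite{SpT}.

Section 2 studies the energy and its dependence on the domain. Section 3 constructs the networks, and Section 4 analyzes the discrete Ritz method. The lower bounds are proved in Section 5, and Section 6 concludes.

\section{Minimization of Energy Functional}
We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the $L^2$ norm and inner product in $x$, and $|B_r|$ for the volume of a ball of radius $r$. Unless indicated otherwise, $C$ and $c$ are positive constants depending only on $s$.

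\begin{assum}\label{A}
The functions $\rho:\R^d\to\R$ and $f:\R^d\to[-1,1]$ are $1$-Lipschitz. The set $\Omega=\{\rho>0\}$ is bounded and nonempty, and its first Dirichlet eigenvalue is at least $1$.
\end{assum}

We call such data admissible and assume this throughout. It is only a normalization: any bounded open set and Lipschitz source can be rescaled to this form, with $\rho={\rm dist}(\cdot,\R^d\setminus\Omega)$. The identity $d\|\varphi\|^2=-2(\varphi,x\cdot\nabla\varphi)$ shows that the eigenvalue condition holds for every open subset of a ball of radius $d/2$.

For $a\ge0$ let $\Omega_a=\{\rho>a\}$, let $1_a$ be its indicator, and let $A_a\ge1$ be its Dirichlet Laplacian. We put $A=A_0$ and $\|\varphi\|_{\HH^q}=\|A^{q/2}\varphi\|$, and likewise on other open sets. Functions are extended by zero. The solutions of \eqref{frac} and \eqref{ext} on $\Omega_a$ are $U_a$ and $u_a$.

\subsection{The space of weak solutions}
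For a self-adjoint operator $L$ with a positive lower bound, let $X(L)$ be the Hilbert space of functions $w:(0,\infty)\to D(L^{1/2})$ with
\[
\|w\|_L^2:=d_s^{-1}\int_0^\infty y^\alpha\big(\|w_y\|^2+\|L^{1/2}w\|^2\big)\td y<\infty .
\]
For $L=A_a$ this is the energy norm $\|w\|_E^2=d_s^{-1}\iint y^\alpha|\nabla w|^2$. We use the extension theorem in the following form \cite{ST,NOS,AEW}.

\begin{proposition}\label{extension}
Each $w\in X(L)$ has a trace $w(0)$, and $\|L^{s/2}w(0)\|\le\|w\|_L$. For $g\in L^2$, the function
\begin{equation}\label{formula}
v(y)=\frac1{\Gamma(s)}\int_0^\infty t^{s-1}e^{-y^2/4t}e^{-tL}g\td t
\end{equation}
lies in $X(L)$, has trace $L^{-s}g$, and satisfies $(v,w)_L=(g,w(0))$ for all $w\in X(L)$.
\end{proposition}

We call $v$ the extended solution for $(L,g)$. It follows that
\begin{equation}\label{dual}
(g,L^{-s}g)=\|v\|_L^2=\max_{w\ne0}\ (g,w(0))^2/\|w\|_L^2 .
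\end{equation}
Moreover, the Ritz energy $\mathcal I[w]=\frac12\|w\|_E^2-(f,w(0))$ on $X(A)$ satisfies
\begin{equation}\label{cea}
\mathcal I[w]-\mathcal I[u]=\tfrac12\|w-u\|_E^2 .
\end{equation}

\subsection{Dependence on the domain}
Let $W$ be Brownian motion with generator $\Delta$, started at $0$. For arbitrary open sets one has \cite{Szn}
\begin{equation}\label{kill}
e^{-tA_a}g(x)=\E\big[g(x+W_t);\ x+W_{[0,t]}\subset\Omega_a\big].
\end{equation}
Hence $Q_a(t):=(1_a,e^{-tA_a}1_a)$ is nonincreasing in $a$, and so is
\begin{equation}\label{T}
T(a):=\big(1_a,(A_a-\tfrac12)^{-s}1_a\big)=\frac1{\Gamma(s)}\int_0^\infty t^{s-1}e^{t/2}Q_a(t)\td t\le2|\Omega_a| .
\end{equation}
The geometry enters our estimates only through
\[
\omega(b):=T(0)-T(b)+b|\Omega|,\qquad \kappa=\kappa(\rho):=\sup_{b>0}\frac{\omega(b)}{b|\Omega|}\in[1,\infty].
\]
We write $\omega_a$ for the function $\omega$ belonging to $\rho-a$.

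Let $r>0$ and $0<\theta\le1$. We say that $\Omega$ has Lipschitz character $(r,\theta)$ if for each $p\in\R^d$ there is a unit vector $e_p$ such that
\begin{equation}\label{cone}
x+t(e_p+v)\in\Omega\qquad\text{for }x\in\Omega\cap B(p,3r),\ |v|\le\theta,\ 0\le t\le r .
\end{equation}
Every bounded Lipschitz domain has this property. Indeed, if $\Omega$ is the epigraph of an $\ell$-Lipschitz function in the ball of radius $10r$ about each boundary point, then \eqref{cone} holds with $\theta=1/(1+\ell)$.

\begin{theorem}\label{stab}
{\rm(i)} For all $b>0$, $\int_0^1\omega_a(b)\td a\le3b|\Omega|$.

{\rm(ii)} If $\Omega_{a_1}\ne\emptyset$, then for all $\Lambda>0$,
\[
\big|\{a\in(0,a_1):\kappa(\rho-a)>1+\Lambda\}\big|\le\frac2\Lambda\Big(1+\log\frac{T(0)}{T(a_1)}\Big).
\]
In particular, $\kappa(\rho-a)$ is finite at almost every level with $\Omega_a\neq\emptyset$.

{\rm(iii)} If $\Omega$ has Lipschitz character $(r,\theta)$ and $\rho\ge\mu\min\{{\rm dist}(\cdot,\partial\Omega),r\}$ in $\Omega$ for some $\mu>0$, then $\kappa(\rho)\le1+Cd^{3/2}/(\mu\theta r)$.
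\end{theorem}

\begin{proof}
Part (i) follows from $\int_0^\infty(T(a)-T(a+b))\td a=\int_0^bT\le2b|\Omega|$.

For (ii), the function $F(a)=-\log\max\{T(a),T(a_1)/e\}$ is nondecreasing, with total increase $1+\log(T(0)/T(a_1))$. For $a\le a_1$,
\[
\frac{T(a)-T(a+b)}{|\Omega_a|}\le2\Big(1-\frac{T(a+b)}{T(a)}\Big)\le2\big(F(a+b)-F(a)\big).
\]
The one-sided Hardy--Littlewood maximal inequality for $F$ gives the claim.

For (iii) we deform the domain inwards, as in the perturbation theory of \cite{SS}. Tile $\R^d$ by cubes of diameter $r$, and set $e=e_p$ on the cube with center $p$. Let $V(x)$ be the mean of $e$ over $B(x,r)$. Since $|B(x,r)\triangle B(x',r)|\le\sqrt d\,|x-x'||B_r|/r$, the field $V$ is $(\sqrt d/r)$-Lipschitz. Each $V(x)$ is a finite convex combination $\sum\lambda_ie_{p_i}$ with $|p_i-x|<2r$. Let $x\in\Omega$, $|v|\le\theta$ and $0<t\le r/2$. The steps $t\lambda_i(e_{p_i}+v)$ have total length at most $r$, so \eqref{cone} applies to each in turn and gives $x+t(V(x)+v)\in\Omega$. Thus $\Phi={\rm id}+tV$ maps $\Omega$ into $\Omega_b$, where $b=\mu\theta t$.

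Put $\epsilon=d^{3/2}b/(\mu\theta r)$. If $\epsilon\le1/2$, then $t\le r/2$ and $\Phi-{\rm id}$ is $(\epsilon/d)$-Lipschitz. So $\Phi$ is bi-Lipschitz, with Jacobian $1+O(\epsilon)$ uniformly in $d$. Let $w\ge0$ be the extended solution for $(A-\frac12,1_0)$. Composition with $\Phi^{-1}$ gives an element of $X(A_b)$, and changes each of $\int w(0)$, $\iint y^\alpha w^2$ and $\iint y^\alpha|\nabla w|^2$ by a factor $1+O(\epsilon)$. Since the second integral is at most the third, \eqref{dual} yields $T(b)\ge(1-C\epsilon)T(0)$. For $\epsilon>1/2$ this inequality is trivial. As $T(0)\le2|\Omega|$, (iii) follows.
\end{proof}

The bound in (ii) is also polynomial in $d$. If $B(x_0,r)\subset\Omega_{a_1}$ and $\Omega\subset B(x_0,R)$, testing \eqref{dual} with $\min\{1,2(1-|x-x_0|/r)_+\}e^{-y/r}$ shows that the logarithm is at most $C+d\log(4R/r)+2s\log(1/r)$.

\subsection{Penalized energy functional}
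Fix $0<\eta\le1$. Let $\beta=4\eta^{-2}$ and
\[
L_a=-\Delta+\beta1_{\{\rho\le a\}}\ \text{ on }L^2(\R^d),\qquad H(t)=\sin\big(\tfrac\pi2\min\{t_+,1\}\big),\qquad h=H(\rho/\eta-1).
\]
The function $h$ will be our boundary factor. The Feynman--Kac formula reads
\begin{equation}\label{FK}
e^{-tL_a}g(x)=\E\Big[g(x+W_t)\exp\Big(-\beta\int_0^t1_{\{\rho(x+W_\tau)\le a\}}\td\tau\Big)\Big].
\end{equation}

\begin{lemma}\label{pen}
Let $a\ge2\eta$. Then $L_a\ge1$ and $(1_\eta,(L_a-\frac12)^{-s}1_\eta)\le T(0)$. If $|g|\le1$, and $v_0$ and $v$ are the extended solutions for $(A,g1_0)$ and $(L_a,g1_a)$, then
\[
\|v_0-hv\|_E^2\le4\big(T(0)-T(a)\big).
\]
\end{lemma}

\begin{proof}
Let $\chi$ be $h$ or $H(\rho/\eta)$, and let $\tilde\chi=(1-\chi^2)^{1/2}$. For $\varphi\in H^1(\R^d)$ we have $\chi\varphi\in H_0^1(\Omega)$, and the IMS localization identity \cite{CFKS} holds:
\[
|\nabla(\chi\varphi)|^2+|\nabla(\tilde\chi\varphi)|^2=|\nabla\varphi|^2+(|\nabla\chi|^2+|\nabla\tilde\chi|^2)\varphi^2 .
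\]
Since $\pi^2/4+1<4$, we have $|\nabla\chi|^2+|\nabla\tilde\chi|^2+\tilde\chi^2\le\beta1_{\{\rho\le a\}}$. Hence, for $0\le\lambda\le1$,
\[
\|\nabla(\chi\varphi)\|^2-\lambda\|\chi\varphi\|^2\le\|L_a^{1/2}\varphi\|^2-\lambda\|\varphi\|^2 .
\]
Taking $\lambda=1$ gives $L_a\ge1$. For $\lambda\in\{0,\frac12\}$, multiplication by $\chi$ is a contraction from $X(L_a-\lambda)$ to $X(A-\lambda)$. Since $H(\rho/\eta)=1$ on $\Omega_\eta$, \eqref{dual} and positivity of the heat semigroup give
\begin{equation}\label{compare}
(1_\eta,(L_a-\lambda)^{-s}1_\eta)\le(1_\eta,(A-\lambda)^{-s}1_\eta)\le(1_0,(A-\lambda)^{-s}1_0).
\end{equation}
This proves the second assertion.

Let $v_a$ be the extended solution for $(A_a,g1_a)$. The space $X(A_a)$ embeds isometrically in both $X(A)$ and $X(L_a)$. By Proposition \ref{extension}, $v_a$ is the orthogonal projection onto it of both $v_0$ and $v$. Therefore
\[
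\|v_0-v_a\|_E^2=(g1_0,(A^{-s}-A_a^{-s})g1_0),\qquad\|v-v_a\|_{L_a}^2=(g1_a,(L_a^{-s}-A_a^{-s})g1_a).
\]
Both operator differences preserve positivity, by \eqref{kill} and \eqref{FK}. So the right sides can only increase when $g$ is replaced by $1$. Using \eqref{compare} with $\lambda=0$, both are at most
\[
(1_0,A^{-s}1_0)-(1_a,A_a^{-s}1_a)=\frac1{\Gamma(s)}\int_0^\infty t^{s-1}(Q_0-Q_a)\td t\le T(0)-T(a).
\]
Finally $hv_a=v_a$, so $\|hv-v_a\|_E\le\|v-v_a\|_{L_a}$. The triangle inequality completes the proof.
\end{proof}

\section{Neural Network Approximation}
We now represent the penalized solution as the mean of a random network, and then sample it as in the Maurey--Barron argument \cite{Bar}.

\subsection{Special structure of the approximate class}
Draw a time $t$ with density proportional to $t^{s/2-1}e^{-t/4}$, and put $c_t=2^s\Gamma(s/2)\Gamma(s)^{-1}t^{s/2}e^{t/4}$. Then
\begin{equation}\label{weight}
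\E[c_tF(t)]=\frac1{\Gamma(s)}\int_0^\infty t^{s-1}F(t)\td t .
\end{equation}
Independently draw a path $W$ and a Poisson process of rate $\beta$. Let $Z\subset\R^d$ consist of $W_t$ and the positions of $W$ at the Poisson times before $t$. This way of realizing the weight in \eqref{FK} is familiar from exact simulation \cite{BR}. Define
\begin{equation}\label{atom}
\hat m(x)=\min_{z\in Z}\rho(x+z),\quad\hat\chi=(\hat m/\eta-2)_+,\quad\hat\phi=\max\big\{-\hat\chi,\ \min\{f(\cdot+W_t),\hat\chi\}\big\}.
\end{equation}
Thus $\hat\phi$ is a ReLU network of size $O(\#Z)$ and depth $O(\log(1+\#Z))$, applied to translates of $\rho$ and $f$. It satisfies $|\hat\phi|\le1$ and $|\nabla\hat\phi|\le1/\eta$, and $\E\,\#Z\le C\eta^{-2}$. With $k$ independent samples we set
\begin{equation}\label{net}
\hat u(x,y)=\frac{h(x)}k\sum_{j=1}^kc_{t_j}e^{-y^2/4t_j}\hat\phi_j(x).
\end{equation}
This function satisfies the boundary condition exactly. Its translations and weights do not depend on the data.

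\subsection{Approximation property}
A subscript $a$ on an approximation means that it is applied to the data $(\rho-a,f)$.

\begin{theorem}\label{upper}
Let $d\ge1$, $M\ge1$ and $0\le q\le s$. There are a random function $\hat u$ of the form \eqref{net} and a random linear combination $\hat U$ of functions $h\hat\phi$, each containing at most $CM$ translates of the data in expectation, such that for all admissible data
\begin{equation}\label{fixed}
\E\|u-\hat u\|_E^2\le C\kappa|\Omega|M^{-1/4},\qquad\E\|U-\hat U\|_{\HH^q}^2\le C\kappa|\Omega|M^{-1/(2+2q)} .
\end{equation}
Moreover, with no condition on $\kappa$,
\begin{equation}\label{mean}
\begin{aligned}
\int_0^1\E\|u_a-\hat u_a\|_E^2\td a&\le C|\Omega|M^{-1/4},\\
\int_0^1\E\|U_a-\hat U_a\|_{\HH^q(\Omega_a)}^2\td a&\le C|\Omega|M^{-1/(2+2q)} .
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
{\em Step 1: the bias.} For $0<\tau<1$ put $g_\tau={\rm sgn}(f)1_{\{|f|>\tau\}}$ and $a(\tau)=(2+\tau)\eta$. Then
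\[
f=\int_0^1g_\tau\td\tau,\qquad\hat\phi(x)=\int_0^1g_\tau(x+W_t)1_{\{\hat m(x)>a(\tau)\}}\td\tau .
\]
Given $t$ and $W$, the probability of $\hat m(x)>a$ is $1_a(x+W_t)$ times the exponential in \eqref{FK}. Hence
\begin{equation}\label{poisson}
\E\big[g(x+W_t)1_{\{\hat m(x)>a\}}\,\big|\,t\big]=e^{-tL_a}(g1_a)(x).
\end{equation}
By \eqref{weight} and \eqref{formula}, $\E\hat u=\int_0^1hv_\tau\td\tau$, where $v_\tau$ is the extended solution for $(L_{a(\tau)},g_\tau1_{a(\tau)})$. Lemma \ref{pen}, applied for each $\tau$, gives
\begin{equation}\label{bias}
\|u-\E\hat u\|_E^2\le4\omega(3\eta).
\end{equation}

{\em Step 2: second moments.} Let $\psi=h\hat\phi$ and $b\ge3\eta$. Consider the random open sets
\[
G_b=\{x:x+W_{[0,t]}\subset\Omega_b\}\ \subset\ G=\{x\in\Omega_\eta:\hat m(x)>2\eta\}.
\]
The function $\psi$ is $(3/\eta)$-Lipschitz, vanishes off $G$, and equals $f(\cdot+W_t)$ on $G_b$. Therefore, almost everywhere,
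\begin{equation}\label{point}
|\psi|\le1_G,\qquad|\psi-f(\cdot+W_t)1_{G_b}|\le1_{G\setminus G_b},\qquad|\nabla\psi|\le1_G+3\eta^{-1}1_{G\setminus G_b}.
\end{equation}
By \eqref{kill} and \eqref{poisson},
\[
\E[\,|G_b|\mid t\,]=Q_b(t),\qquad\E[\,|G|\mid t\,]\le(1_\eta,e^{-tL_{2\eta}}1_\eta)\le e^{-t}|\Omega| .
\]
We have $c_t(1+t^{1-s})\le Ce^{t/2}$. So \eqref{weight}, \eqref{T} and Lemma \ref{pen} give
\begin{equation}\label{layer}
\E\big[c_t^2(1+t^{1-s})|G\setminus G_b|\big]\le C\big(T(0)-T(b)\big).
\end{equation}
Direct integration gives $\E[c_t^2(t^{-s}+1+t^{1-s})|G|]\le C|\Omega|$. Since $|\Omega|\le\eta^{-2}\omega(b)$, we conclude that
\begin{equation}\label{second}
\E\big[c_t^2\big((1+t^{-s})\|\psi\|^2+(1+t^{1-s})\|\nabla\psi\|^2\big)\big]\le C\eta^{-2}\omega(b).
\end{equation}

{\em Step 3: the extension.} Scaling in $y$ shows that
\[
\|e^{-y^2/4t}\psi\|_E^2\le C\big(t^{-s}\|\psi\|^2+t^{1-s}\|\nabla\psi\|^2\big).
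\]
Take $\eta=M^{-1/4}$ and $k=\lceil\eta^{-2}\rceil$. The expected number of translates is at most $Ck\eta^{-2}\le CM$. By independence, \eqref{bias} and \eqref{second},
\begin{equation}\label{master1}
\E\|u-\hat u\|_E^2\le4\omega(3\eta)+Ck^{-1}\eta^{-2}\omega(3\eta)\le C\omega(3M^{-1/4}).
\end{equation}

{\em Step 4: the trace.} Here we use multilevel sampling \cite{Gil}. Let $\eta_\ell=2^{-\ell}$ for $0\le\ell\le n:=\lceil(\log_2M)/(2+2q)\rceil$. Let $\psi_\ell$ be the function $\psi$ for $\eta=\eta_\ell$, with the same $(t,W)$ for all $\ell$. Put $\psi_{-1}=0$ and $D_\ell=c_t(\psi_\ell-\psi_{\ell-1})$. Applying \eqref{point}--\eqref{second} to both terms with $b=6\eta_\ell$, we get
\[
\E\big[\|D_\ell\|^2+\eta_\ell^2\|\nabla D_\ell\|^2\big]\le C\omega(6\eta_\ell).
\]
For $\ell=0$ this follows from \eqref{second} alone. Since $\lambda^q\le\eta_\ell^{-2q}(1+\eta_\ell^2\lambda)$ for $\lambda\ge0$, we have $\E\|D_\ell\|_{\HH^q}^2\le C\eta_\ell^{-2q}\omega(6\eta_\ell)$.

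Let $\hat U$ be the sum over $\ell$ of the average of $k_\ell=\lceil\eta_\ell^{-2q}2^{3(n-\ell)/2}\rceil$ copies of $D_\ell$, all independent. The expected number of translates is at most $C\sum_\ell k_\ell\eta_\ell^{-2}\le C\eta_n^{-2-2q}\le CM$. The mean of $\hat U$ is the trace of $\E\hat u$ for $\eta=\eta_n$. By \eqref{bias} and the trace inequality,
\begin{equation}\label{master2}
\E\|U-\hat U\|_{\HH^q}^2\le C\sum_{\ell=0}^n2^{-3(n-\ell)/2}\omega(6\eta_\ell).
\end{equation}
Inserting $\omega(b)\le\kappa b|\Omega|$ in \eqref{master1} and \eqref{master2} proves \eqref{fixed}. Applying the same two estimates to $\rho-a$ and using Theorem \ref{stab}(i) proves \eqref{mean}.
\end{proof}

\section{Ritz Method and Error Estimation}
In this section, $\rho$ and $f$ are ReLU networks of width at most $M_0$ and depth at most $L_0$. Sources that are only approximated by admissible networks are also covered, because replacing $f$ by $\tilde f$ changes $u$ by at most $\|f-\tilde f\|_{L^2(\Omega)}$ in energy.

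\subsection{Implementation}
Given $M\ge1$, put $\eta=M^{-1/4}$, $k=\lceil M^{1/2}\rceil$ and $\Lambda=C_0k$, where $C_0$ is a large constant depending only on $s$. Consider fully connected ReLU networks of width $\lceil C_0MM_0\rceil$ and depth $L_0+\lceil C_0\log2M\rceil$, and let $P$ be their number of parameters. Let $\mathcal F$ consist of those with $|\hat\phi|\le1$ and $|\nabla\hat\phi|\le1/\eta$ almost everywhere in $\Omega$. The trial class is
\[
\mathcal N=\Big\{h(x)\sum_{j=1}^kc_j\gamma_j^{-s/2}e^{-\gamma_jy^2}\hat\phi_j(x):\ \hat\phi_j\in\mathcal F,\ \sum_j|c_j|\le\Lambda,\ \Lambda^{-1}\le\gamma_j\le\Lambda^{2/s}\Big\}.
\]
As in \cite{GN}, the networks and the decay rates are trainable.

Let $x_1,\dots,x_N$ be independent and uniform in $\Omega$. For an integer $K\ge1$, let $\bar h=K^{-1/2}$ and $y_l=e^{l\bar h}$. Combining the Monte Carlo rule with the sinc rule \cite{LB} gives the loss
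\[
\mathcal I_{N,K}[\hat w]=\frac{|\Omega|}N\sum_{n=1}^N\Big(\frac{\bar h}{2d_s}\sum_{|l|\le K}y_l^{\alpha+1}|\nabla\hat w(x_n,y_l)|^2-f(x_n)\hat w(x_n,0)\Big).
\]
At a node, $\nabla\hat\phi_j$ means the back-propagated gradient with ${\rm ReLU}'(0)=0$, replaced by zero if its length exceeds $1/\eta$. For each network this is the true gradient almost everywhere.

\subsection{Error estimation}
\begin{theorem}\label{discrete}
With probability at least $1-\delta$, every $\hat u^*\in\mathcal N$ with $\mathcal I_{N,K}[\hat u^*]\le\inf_{\mathcal N}\mathcal I_{N,K}+\epsilon_{\rm opt}|\Omega|$ satisfies
\[
\frac{\|u-\hat u^*\|_E^2}{|\Omega|}\le C\Big(\kappa M^{-1/4}+M^2\,\frac{P+\sqrt{\log(1/\delta)}}{\sqrt N}+M^{2+1/s}e^{-2(1-s)\sqrt K}+\epsilon_{\rm opt}\Big).
\]
The same bound holds for $|\Omega|^{-1}\|U-\hat u^*(\cdot,0)\|_{\HH^s}^2$.
\end{theorem}

\begin{proof}
The random time satisfies $\mathbb P(t>\tau)\le Ce^{-\tau/4}$ and $\mathbb P(t<\tau)\le C\tau^{s/2}$. By a union bound and Markov's inequality, some realization of \eqref{net} has squared error at most $C\kappa|\Omega|M^{-1/4}$, has at most $CM$ translates, and satisfies $e^{t_j/4}\le Ck$ and $t_j\ge(Ck)^{-2/s}$ for all $j$. For large $C_0$ it belongs to $\mathcal N$, with $\gamma_j=1/(4t_j)$. By \eqref{cea}, it remains to bound $\sup_{\mathcal N}|\mathcal I-\mathcal I_{N,K}|$.

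For $\hat w\in\mathcal N$ put $\psi_j=h\hat\phi_j$. Then
\begin{equation}\label{expand}
\int_0^\infty y^\alpha|\nabla\hat w|^2\td y=\sum_{i,j}c_ic_j\big(p_{ij}\psi_i\psi_j+p'_{ij}\nabla\psi_i\cdot\nabla\psi_j\big),
\end{equation}
where, with $\gamma=\gamma_i+\gamma_j$ and $J_\nu=\int_0^\infty y^{2\nu-1}e^{-\gamma y^2}\td y=\frac12\Gamma(\nu)\gamma^{-\nu}$,
\[
p_{ij}=4(\gamma_i\gamma_j)^{1-s/2}J_{2-s}\le C,\qquad p'_{ij}=(\gamma_i\gamma_j)^{-s/2}J_{1-s}\le C\Lambda .
\]
Since $\eta^{-2}\le\Lambda$, the absolute values of the terms in \eqref{expand} sum to at most $C\Lambda^4$.

The sinc rule replaces $J_\nu$ by a truncated trapezoidal sum of $g(\tau)=\exp(2\nu\tau-\gamma e^{2\tau})$. The Fourier transform of $g$ has modulus $\frac12\gamma^{-\nu}|\Gamma(\nu+i\xi/2)|$. By Poisson summation and Stirling's formula, the infinite sum has relative error at most $Ce^{-4/\bar h}$. With $z=\gamma e^{2\tau}$ we also have
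\[
g(\tau)/J_\nu\le Cz^\nu e^{-z}\le C\min\{z,1/z\}^{1-s}\le C\Lambda^{2/s}e^{-2(1-s)|\tau|}.
\]
This controls the omitted nodes $|l\bar h|>\sqrt K$. So the sinc rule changes the loss by at most $C\Lambda^{4+2/s}e^{-2(1-s)\sqrt K}|\Omega|$.

For the Monte Carlo error, consider the classes of functions $f\psi_1$, $\psi_1\psi_2$ and $\eta^2\nabla\psi_1\cdot\nabla\psi_2$ with $\psi_1,\psi_2\in h\mathcal F$. They are bounded by $9$. Each member is computed from $(x,f(x),h(x),\nabla h(x))$ and at most $2P$ parameters by $O(P)$ arithmetic operations and comparisons. The pseudo-dimension of such a class is at most a constant times the product of these two counts \cite[Theorem 8.4]{AB}, hence $O(P^2)$. For a uniformly bounded class of pseudo-dimension $V$, all empirical means are within $C\sqrt{(V+\log(1/\delta))/N}$ of their expectations with probability at least $1-\delta$ \cite[Sections 2.6 and 2.14]{VW}. By \eqref{expand}, the Monte Carlo error is therefore at most $C\Lambda^4|\Omega|(P+\sqrt{\log(1/\delta)})/\sqrt N$. Since $\Lambda\le CM^{1/2}$, the first assertion follows. The second is the trace inequality.
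\end{proof}

Thus the accuracy $\epsilon|\Omega|^{1/2}$ is reached with $M=O(\kappa^4\epsilon^{-8})$, $K=O(\log^22M)$, $\epsilon_{\rm opt}=O(\epsilon^2)$, and $N$ polynomial in $M$, $d$, $M_0$, $L_0$ and $\log(1/\delta)$. By Theorem \ref{stab}(iii), all these sizes are polynomial in $d$ on Lipschitz domains.

\section{Optimality of the Error Orders}
We now show that the exponents in \eqref{mean} cannot be improved by another architecture, by adaptivity, or by training.

\subsection{The setting}
An {\em $M$-point scheme} is a Borel rule which, given $(x,y)$, evaluates $\rho$ and $f$ at $M$ points of $\R^d$ and returns a number $\hat u(x,y)$. Each point may depend on $(x,y)$ and on all earlier values, and all other computation is free. Any network that uses the data through $M$ subnetworks is such a scheme. We put $\hat U=\hat u(\cdot,0)$. An error is infinite if the output, restricted to the domain, is not in the relevant space.

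A family of schemes is {\em totally bounded} if, for each $\epsilon>0$, a finite subfamily approximates every member within $\epsilon$, uniformly in $(x,y)$ and the data. An example is any fixed architecture, however large, with all floating-point settings of its weights. If its outputs are bounded, one may add all their multiples by numbers in $[0,1]$.

\begin{theorem}\label{lower}
Let $M\ge1$, $0\le q\le s$ and $f\equiv1$, and let $d$ be sufficiently large in terms of $M$, $q$ and $s$.

{\rm(i)} For every random scheme, drawn independently of the data and using at most $M$ points in expectation, there is an admissible $\rho$ with
\[
\int_0^1\E\|u_a-\hat u_a\|_E^2\td a\ge c|\Omega|M^{-1/4}.
\]

{\rm(ii)} For every totally bounded family of $M$-point schemes, there are an admissible $\rho$ and a set of levels $a\in(0,1)$, of measure at least $cM^{-1/4}$, at which every member of the family satisfies $\|u_a-\hat u_a\|_E^2\ge c|\Omega|$.

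Both assertions hold for $\|U_a-\hat U_a\|_{\HH^q(\Omega_a)}^2$, with $M^{-1/(2+2q)}$ in place of $M^{-1/4}$.
\end{theorem}

In (ii) the member may be selected with full knowledge of the data and the level, for instance by the Ritz method.

\begin{corollary}\label{ritz}
Suppose that the family in {\rm(ii)} is closed under multiplication by numbers in $[0,1]$, and that $\hat u_a^*\in X(A_a)$ minimizes the Ritz energy among its outputs. Then $\|U_a-\hat u_a^*(0)\|^2\ge c|\Omega|$ on a set of levels of measure at least $cM^{-1/4}$.
\end{corollary}

\begin{proof}
The energy of $\lambda\hat u_a^*$, $0\le\lambda\le1$, is least at $\lambda=1$, so $\|\hat u_a^*\|_E^2\le(u_a,\hat u_a^*)_E$. At the levels given by (ii), it follows that
\[
c|\Omega|\le\|u_a-\hat u_a^*\|_E^2\le(u_a,u_a-\hat u_a^*)_E=(1_a,U_a-\hat u_a^*(0))\le|\Omega|^{1/2}\|U_a-\hat u_a^*(0)\| .
\]
\end{proof}

So, in the worst case, a root-mean-square $L^2$ error $\epsilon$ costs the Ritz method at least $c\epsilon^{-8}$ evaluations, whereas $C\epsilon^{-4}$ suffice without the extension.

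\subsection{A model problem}
The hard domains are balls with sparse random holes, as in the crushed ice problem \cite{RT}. The density of the holes determines the size of the solution. A scheme can estimate this density only with noise, and in high dimensions the noise must oscillate rapidly in $x$.

Let $0<\eta\le1/20$, $R=d/2$ and $r=\eta d$, and let $\Theta$ be a constant fixed below. A {\em cell} at a site $p\in\R^d$ is drawn as follows. Its center $\zeta$ is uniform in $B(p,d^3)$. Independently, a parameter $\vartheta$ is $0$, is $\Theta$, or is uniform in $[0,\Theta]$, each with probability $1/3$. We write $\E_0$, $\E_\Theta$ and $\E_*$ for expectations in these three cases. Given $\vartheta$ and $\zeta$, let $\mathcal Z$ be a Poisson process in $\R^d$ of intensity $\lambda=\vartheta^2\eta^2/|B_r|$. Put $D=B(\zeta,R)$ and
\[
\rho_{\rm cell}(z)=\big(\min\{R-|z-\zeta|,\ \eta,\ {\rm dist}(z,\mathcal Z)-r\}\big)_+ .
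\]
Take $J$ independent cells whose territories $B(p_j,2d^3)$ are disjoint, and let $\rho$ be the maximum of their functions. Then $\rho$ is admissible unless it vanishes identically, and $|\Omega|\le J|B_R|$.

Fix a scheme and a level $a\in[0,\eta/2]$. To treat both norms together, fix a pair $(y,q)$ with either $y=0$ and $q\le s$, or $y\in[1,2]$ and $q=1$. For one cell put $G=\Omega_a\cap D$. With $[t]=\min\{t_+,1\}$, let
\[
v=[\hat u_a(\cdot,y)]1_G,\qquad\bar u=[u_a(\cdot,y)]1_G .
\]
By \eqref{formula} and $A_a\ge1$, we have $\|u_a(\cdot,y)\|_{\HH^q(G)}\le C_1|D|^{1/2}$, where $C_1$ depends only on $s$. Let $\Pi$ be the Fourier projection onto frequencies larger than $\Lambda:=1/(20\eta)$, and define
\[
Y=|D|^{-1}\|v-\bar u\|^2+\big(\Lambda^q|D|^{-1/2}\|\Pi v\|-C_1\big)_+^2 .
\]
The homogeneous $H^q(\R^d)$ seminorm is at most the $\HH^q(G)$ norm, by interpolation between $q=0$ and $q=1$, and it does not increase under truncation. Thus $\Lambda^q\|\Pi v\|\le\|\hat u_a(\cdot,y)\|_{\HH^q(G)}$, and
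\begin{equation}\label{Y}
Y\le2|D|^{-1}\|u_a(\cdot,y)-\hat u_a(\cdot,y)\|_{\HH^q(G)}^2 .
\end{equation}

\begin{lemma}\label{cell}
There are $\Theta,c_2,\delta>0$, depending only on $s$, with the following property. If $\eta=c_2M^{-1/(2+2q)}$ and $d$ is sufficiently large, then for every $M$-point scheme and all $a,y$ as above,
\[
\E[\,Y\mid\text{\rm the other cells}\,]\ge\delta .
\]
\end{lemma}

\begin{proof}
Fix the other cells. We write $\langle\cdot\rangle$ for the mean over $D$. The symbol $o(1)$ refers to $d\to\infty$ with $M$ and $\eta$ fixed, uniformly in the scheme, $a$, $y$ and the other cells.

{\em Step 1: the holes change the solution.} Let $P_t(x)$ be the probability that $x+W_{[0,t]}\subset G$. It decreases in $t$, and $\langle P_t\rangle\le e^{-t}$. On $G$ we have
\[
u_a(x,y)=\frac1{\Gamma(s)}\int_0^\infty t^{s-1}e^{-y^2/4t}P_t(x)\td t .
\]
If $\vartheta=0$, then $G\supset B(\zeta,R-1)$. The function $g=[R-1-|x-\zeta|]$ satisfies $\|\nabla g\|^2\le|D|$ and $\|g\|^2\ge(1-4/d)^d|D|\ge e^{-5}|D|$ for large $d$. By Jensen's inequality,
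\[
\int P_1\ge(g,e^{-A_a}g)\ge\|g\|^2\exp(-\|\nabla g\|^2/\|g\|^2)\ge c|D| .
\]
As $y\le2$, we have $\bar u\ge cP_1$. Hence $\E_0\langle\bar u\rangle\ge c_1$ for a constant $c_1\in(0,1]$.

Now let $\vartheta=\Theta$, $t_0\ge\eta^2$ and $n=\lfloor t_0/\eta^2\rfloor$. Survival up to time $t_0$ requires that $\mathcal Z$ miss the balls $S_i=B(x+W_{i\eta^2},r)$, $1\le i\le n$. With probability $1-o(1)$, the squared distance between the centers of $S_i$ and $S_j$ is at least $d\eta^2|i-j|$ for all $i,j$. Two balls of radius $r$ at distance $\ell$ intersect inside a ball of radius $(r^2-\ell^2/4)_+^{1/2}$. So $|S_i\cap S_j|\le e^{-|i-j|/8}|B_r|$, and the Cauchy--Schwarz inequality gives
\[
\Big|\bigcup_iS_i\Big|\ge n^2|B_r|^2\Big/\sum_{i,j}|S_i\cap S_j|\ge n|B_r|/17 .
\]
Therefore $\E_\Theta\langle P_{t_0}\rangle\le e^{-\Theta^2t_0/34}+o(1)$. For $t\ge t_0$ we take the geometric mean of this bound and $e^{-t}$, and obtain
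\[
\E_\Theta\langle\bar u\rangle\le C\big(t_0^s+e^{-\Theta^2t_0/68}\big)+o(1).
\]
Choose $t_0$ and then $\Theta$ so that the right side is at most $c_1/4$ for large $d$. We will take $c_2\le\min\{t_0^{1/2},1/20\}$.

{\em Step 2: distant evaluations miss the cell.} For $x\in D$, the value $v(x)$ is determined by at most $2M$ evaluations, including one at $x$. Let $\tilde v(x)$ be the value obtained when $\rho_{\rm cell}(z)$ is replaced by $0$ whenever $|z-x|>r$, and put $\tilde v=0$ off $D$. We claim that, for every $\vartheta$,
\begin{equation}\label{local}
\E\big[\langle|v-\tilde v|\rangle\mid\vartheta\big]=o(1).
\end{equation}
The argument is the usual one for a hidden direction; compare \cite{NY}. Take $x$ uniform in $D$ and put $\xi=\zeta-x$. With probability at least $1-1/d$ we have $|x-p|\le d^3-R$. Given such an $x$, the vector $\xi$ is uniform in $B(0,R)$ and independent of $\mathcal Z$.

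Condition on $x$, $\mathcal Z$ and $|\xi|$. The value at a point $z$ then depends on $\xi$ only through $\xi\cdot(z-x)$. Orthonormalize the successive vectors $z-x$, adding vectors when necessary, to obtain $e_1,\dots,e_{2M}$. Each $e_i$ is a function of $\xi\cdot e_1,\dots,\xi\cdot e_{i-1}$. Given these numbers, the remaining component of $\xi$ is uniform on a sphere in the orthogonal complement of $e_1,\dots,e_{i-1}$. Hence $\E(\xi\cdot e_i)^2\le R^2/(d-2M)\le d$ for large $d$. By Markov's inequality, the projection of $\xi$ onto the span of the $e_i$ has length at most $r/4$ with probability $1-o(1)$.

Also $|\xi|^2\ge R^2-r^2/2$ with probability $1-(1-2\eta^2)^{d/2}$. On these events, an evaluation point with $\ell=|z-x|>r$ satisfies
\[
|z-\zeta|^2\ge\ell^2-\ell r/2+R^2-r^2/2\ge R^2 .
\]
So $\rho_{\rm cell}(z)=0$ and the two computations coincide. This proves \eqref{local}.

{\em Step 3: sensitivity forces variance.} We use a sequential Cram\'er--Rao argument \cite{Wol}. Fix $\zeta$ and $x\in D$, and let $m(\vartheta)$ and $V(\vartheta)$ be the mean and variance of $\tilde v(x)$. An evaluation at $z$, $|z-x|\le r$, is determined by $\mathcal Z\cap B(z,r+\eta)$. This ball lies in $B(x,3r)$ and has volume at most $e|B_r|$. Reveal $\mathcal Z$ in these balls one after another, and let $S$ be their union, so that $|S|\le2eM|B_r|$.

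For a set $S'$, write $\Xi(S')=\#(\mathcal Z\cap S')-\lambda|S'|$. At each stage, $\mathcal Z$ is conditionally Poisson on the unrevealed region. Thus $\Xi(S)$ is a sum of martingale differences, with mean zero and variance $\lambda\E|S|$. Moreover, $\Xi(B(x,3r)\setminus S)$ has conditional mean zero given everything revealed. Differentiating the Poisson law on $B(x,3r)$ gives
\[
\tfrac12\vartheta m'(\vartheta)=\lambda\,\partial_\lambda m=\E\big[\tilde v(x)\,\Xi(B(x,3r))\big]=\E\big[(\tilde v(x)-m)\,\Xi(S)\big].
\]
Hence $m'(\vartheta)^2\le8eM\eta^2V(\vartheta)$. Let $\bar V$ be the average of $V$ over $\zeta$, $x\in D$ and uniform $\vartheta\in[0,\Theta]$. Integration and the Cauchy--Schwarz inequality yield
\begin{equation}\label{CR}
\big(\E_0\langle\tilde v\rangle-\E_\Theta\langle\tilde v\rangle\big)^2\le8e\Theta^2M\eta^2\bar V .
\end{equation}

{\em Step 4: the variance lies at high frequencies.} Fix $\zeta$ and $\vartheta$, and put $w=\tilde v-\E\tilde v$. Then $|w|\le1_D$, and $w(x)$ and $w(x')$ are independent when $|x-x'|>6r$. The kernel of $I-\Pi$ is bounded by $(2\pi)^{-d}|B_\Lambda|$. As in the uncertainty principle of \cite{DS}, and since $|B_1|^2\le(2\pi e/d)^d$,
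\[
\E\|(I-\Pi)w\|^2=\E(w,(I-\Pi)w)\le(2\pi)^{-d}|B_\Lambda||B_{6r}||D|\le(3e/10)^d|D| .
\]
Here $3e/10<1$. Also $\E\|\Pi\tilde v\|^2\ge\E\|\Pi w\|^2$. Averaging over $\zeta$ and $\vartheta$ and using \eqref{local}, we get
\begin{equation}\label{high}
|D|^{-1}\E_*\|\Pi v\|^2\ge\bar V-o(1).
\end{equation}

{\em Step 5: conclusion.} Suppose that $\E Y<\delta:=c_1^2/300$. Then $\E_0Y$, $\E_\Theta Y$ and $\E_*Y$ are all less than $(c_1/10)^2$. By Step 1 and \eqref{local},
\[
\E_0\langle\tilde v\rangle-\E_\Theta\langle\tilde v\rangle\ge c_1-c_1/4-c_1/5-o(1)\ge c_1/2 .
\]
By \eqref{high} and the definition of $Y$, $\bar V\le(20\eta)^{2q}(C_1+1)^2+o(1)$. Now \eqref{CR} gives
\[
c_1^2\le C\Theta^2M\eta^{2+2q}+o(1)\le C\Theta^2c_2^2+o(1).
\]
This is false if $c_2$ is small and $d$ is large.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}
For the trace, let $Y_j$ be the variable $Y$ of cell $j$ with $y=0$. For the extension, take $q=1$ and let $Y_j$ be its integral over $1\le y\le2$; note that $\|w\|_E^2\ge c\int_1^2\|w(y)\|_{\HH^1}^2\td y$. Squared norms are additive over the cells. In both cases, \eqref{Y} shows that the squared error at level $a\in[0,\eta/2]$ is at least
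\begin{equation}\label{sum}
c|\Omega|\,J^{-1}\sum_{j=1}^JY_j .
\end{equation}

For (i), the random scheme uses at most $2M$ points with probability at least $1/2$. Apply Lemma \ref{cell} with $2M$ in place of $M$ and $J=1$. The expectation of $\int_0^{\eta/2}Y_1\td a$ over the scheme and the cell is at least $\delta\eta/4$. So some realization of $\rho$ gives at least this value, and \eqref{sum} proves (i).

For (ii), first fix one scheme and one level. Let $\partial_i$ be the identity minus the expectation over cell $i$. These operators are commuting orthogonal projections, and Lemma \ref{cell} says that $Y_j\ge\delta+\partial_jY_j$.

Below, $C_M$ denotes constants independent of $J$, the scheme and the level. The variable $Y$ is bounded by $C_M$, and it is a $C_M$-Lipschitz function of $v$ in the norm $|D|^{-1/2}\|\cdot\|$. Redrawing a cell $i\ne j$ leaves $\bar u$ unchanged in cell $j$. It changes $v(x)$ there only if the scheme, run at $(x,y)$, evaluates a point in territory $i$. Each run visits at most $M$ territories. Hence $\sum_i\E(\partial_iY_j)^2\le C_M$ for every $j$, and
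\[
\E\Big(\sum_j\partial_jY_j\Big)^2=\sum_{i,j}\E\big[(\partial_i\partial_jY_i)(\partial_i\partial_jY_j)\big]\le\sum_{i,j}\E(\partial_iY_j)^2\le C_MJ .
\]
By Chebyshev's inequality, $J^{-1}\sum_jY_j\ge\delta/2$ except with probability $C_M/J$.

Choose a finite subfamily so that replacing any member by its approximant changes each $Y_j$ by at most $\delta/4$. Then take $J$ so large that, at each level, the last inequality holds for the whole subfamily with probability at least $1/2$. By Fubini's theorem, for some realization of $\rho$ it holds on a set of levels of measure at least $\eta/4$. At these levels, every member of the family has $J^{-1}\sum_jY_j\ge\delta/4$, and \eqref{sum} proves (ii). In both parts the chosen $\rho$ is not identically zero, since some $Y_j$ is positive. \hfill$\Box$

\section{Conclusion}
We have shown that the deep Ritz method for the extended problem needs only polynomially many parameters and quadrature points on Lipschitz domains given by networks, and at most levels of an arbitrary Lipschitz network. Uniformly over dimensions and geometries, and in mean square over the level, its exact order is $M^{-1/8}$. This is slower than the optimal order $M^{-1/(4+4s)}$ for the fractional equation in its own energy norm, for every $s<1$. Some restriction on the level is necessary for dimension-free bounds: by Lemma \ref{cell} with $a=0$, no scheme converges uniformly over all admissible data.

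Three limitations should be noted. The optimization error is not analyzed. The quadrature points in $x$ are independent, whereas the experiments of \cite{GN} use Halton points. Finally, the lower bounds count evaluations of the data and use perforated sets. They do not exclude faster orders for restricted classes of domains, or with constants that grow with $d$.

\end{document}
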